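# The Euclidean $k$-Stack TSP Is NP-Hard to Approximate Within $k-\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-stack TSP, a pickup tour loads goods into $k$ stacks, and a delivery tour in a second network unloads them in LIFO order. The known algorithm for metric distances uses a single stack and loses a factor $k$ with respect to TSP. We prove matching lower bounds for every fixed $k\ge2$ and $\varepsilon>0$. When both networks lie in the Euclidean plane, the ratio $k+\varepsilon$ is achievable in polynomial time, whereas the ratio $k-\varepsilon$ is NP-hard. In general metrics, every NP-hard gap $\rho$ for TSP yields an NP-hard gap $k\rho-\varepsilon$. Both lower bounds hold even if the algorithm may use any constant number of stacks.

## 1 Introduction

The *multiple stack traveling salesman problem*, STSP, is due to Petersen and Madsen [10]. A vehicle collects goods from the suppliers of one city and pushes each of them into one of the $k$ rows of a container. The container travels to a second city, where the goods are delivered without being rearranged. Only the last item loaded in a row can be taken out, so each tour restricts the other.

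An instance $I$ has $n$ orders and two networks $I^A,I^B$ on $\{0,1,\dots,n\}$, with distances $d^A,d^B$. Vertex $0$ is the depot. A solution consists of a pickup tour $T^A$, a delivery tour $T^B$, and a packing $\mathcal P$ of the orders into at most $k$ stacks. It is feasible if every stack, read from bottom to top, is a subsequence both of $T^A$ and of the reverse of $T^B$. Its value is $d^A(T^A)+d^B(T^B)$, and $OPT_k(I)$ is the minimum value.

We write $k$STSP when $k$ is a constant. The prefix $\Delta$ means that distances are symmetric and satisfy the triangle inequality, and $\Delta$A drops the symmetry. In the *Euclidean* case, the vertices of each network are located at integer points of the plane. Stacks have unlimited capacity and several orders may share a location, although neither convention matters (Remark 4.5).

We call $\rho>1$ an *NP-hard gap* for a minimization problem if it is NP-hard, under polynomial-time many-one reductions, to distinguish $OPT\le\tau$ from $OPT\ge\rho\tau$, given an instance and a positive integer $\tau$. Our main result, Theorem 4.4, is that for every fixed $k\ge 2$ the approximation threshold of the Euclidean $k$STSP is exactly $k$ unless $\mathbf P=\mathbf{NP}$. In addition, every NP-hard gap $\rho$ for Min$\Delta$TSP gives the NP-hard gap $k\rho-\varepsilon$ for Min$\Delta k$STSP.

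## 2 Preliminaries

Toulouse [12] obtained constant ratios for the maximization and the $\{1,2\}$-valued versions of STSP. She observed that lower bounds for TSP carry over to STSP, and left the approximability of the metric minimization problem open. The closest work to ours is that of Alfandari and Toulouse [1], who compare that problem with its one-stack version.

**Theorem 2.1** ([1, Lemma 3.1 and Proposition 3.3]). *If $d^A,d^B$ satisfy the triangle inequality, then $OPT_1(I)\le k\,OPT_k(I)$. Hence a $\rho$-approximate TSP tour for the distance $d^A(i,i')+d^B(i',i)$, together with its reverse, is $k\rho$-approximate for $k$STSP.*

With Christofides' algorithm, this gives the ratio $3k/2$ for Min$\Delta k$STSP. The inequality is asymptotically tight [1], but that only limits algorithms which use one stack. To our knowledge, the only published lower bounds against arbitrary algorithms are those inherited from TSP. They do not grow with $k$, and they do not exclude an approximation scheme in the Euclidean case.

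We use the following known results. A *label cover* instance is a biregular bipartite graph $(Y,Z,E)$ with a map $\pi_e:[q]\to[q]$ for each edge. Labels $(a_y)_{y\in Y},(b_z)_{z\in Z}$ in $[q]$ *satisfy* $e=(y,z)$ if $\pi_e(a_y)=b_z$.

**Theorem 2.2.**

1. (Arora [2]) *TSP has a polynomial-time approximation scheme in any fixed dimension, under any fixed Minkowski norm.*
2. (Karpinski, Lampis and Schmied [8]) *Every $\rho\in(1,123/122)$ is an NP-hard gap for Min$\Delta$TSP, and every $\rho\in(1,75/74)$ is one for Min$\Delta$ATSP.*
3. (PCP theorem [3, 4] and parallel repetition [11]; see [6] for regularity) *For every $\gamma>0$ there is a $q$ for which it is NP-hard to distinguish label cover instances whose edges can all be satisfied from those in which at most a fraction $\gamma$ can be.*

Our reduction nests a set cover instance over many levels of equal cost. That idea comes from the lower bound of Halperin and Krauthgamer [7] for the group Steiner tree problem. Their groups let a solution choose where to serve a demand, whereas an order of STSP has a single location in each network. We create the choices through the pairs of orders that are collected together.

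## 3 A first look at the Euclidean $k$STSP

**Proposition 3.1** (Immediate from Theorems 2.1 and 2.2). *For all fixed $k$ and $\varepsilon>0$, the Euclidean $k$STSP is approximable within $k+\varepsilon$.*

Indeed, $d^A+d^B$ is induced by the norm $(x,x')\mapsto\|x\|+\|x'\|$ on $\mathbb R^2\times\mathbb R^2$.

The lower bound uses the LIFO constraints only through the next property. Given a partition of the orders into classes, a *run* of a sequence of orders is a maximal interval that lies within one class. Two distinct classes are *adjacent* if $T^A$ collects an order of one immediately after an order of the other.

**Property 3.2.** *If a feasible solution uses at most $K$ stacks and $T^B$ has $r$ runs, then at most $K^2r$ pairs of classes are adjacent.*

*Proof.* Each stack is a subsequence of the reverse of $T^B$, so it has at most $r$ runs. Call these runs *blocks*. There are at most $Kr$ blocks.

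Suppose $T^A$ collects $i'$ immediately after $i$, in a different class, and let $F,F'$ be the blocks of $i,i'$. We claim that one of these blocks was on top of a stack just before the other was started. This is clear if $i'$ starts $F'$. Otherwise $F$ and $F'$ are on top of two distinct stacks just after $i$ is collected. Each has been on top since it was started, so the claim holds when the later of the two is started.

The pair $\{F,F'\}$ is thus determined by a block and a stack, which leaves at most $Kr\cdot K$ possibilities. ∎

## 4 A set cover based reduction for the metric $k$STSP

We start from set cover instances whose sets are nearly disjoint. The first step of the proof below is a version of the reduction of Lund and Yannakakis [9] (see also [5]). We give the details because we need $\delta$ to be independent of $\eta$.

**Proposition 4.1.** *For every integer $\ell\ge1$ there are an integer $R$ and $\delta\in(0,1)$ such that the following problem is NP-hard for every $\eta>0$. The input is a set $U$ with $|U|\ge2$, a family $(S_s)_{s\in\mathcal S}$ of subsets of $U$, and an integer $D\geq 1$. Each element lies in at most $R$ sets, and $|S_s\cap S_{s'}|\le\eta|U|/D$ whenever $s\ne s'$. One must distinguish:*

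- *(yes) at most $D$ sets of the family partition $U$;*
- *(no) every choice of at most $\ell D$ sets covers at most $(1-\delta)|U|$ elements.*

*Proof.* **First step.** Take a label cover instance with $\gamma=1/(128\ell^2)$, and put $R=2q$ and $D_0=|Y|$. Let $U_0$ consist of the triples $(e_1,e_2,f)$, where $e_1=(y_1,z)$ and $e_2=(y_2,z)$ are possibly equal edges with the same endpoint in $Z$, and $f:[q]\to\{1,2\}$. For $y\in Y$ and $a\in[q]$, the set $S_{y,a}$ contains this triple if $y=y_i$ and $f(\pi_{e_i}(a))=i$ for some $i\in\{1,2\}$.

Each triple lies in at most $R$ sets. In a uniformly random triple, each $e_i$ is uniform in $E$ and each $y_i$ is uniform in $Y$. Hence $|S_{y,a}|\le2|U_0|/D_0$.

If the labels $(a_y),(b_z)$ satisfy every edge, then a triple lies in $S_{y,a_y}$ exactly when $y=y_{f(b_z)}$. These $D_0$ sets therefore partition $U_0$.

Now consider a no-instance and choose at most $2\ell D_0$ sets. Let $L_y$ be the set of those $a$ for which $S_{y,a}$ is chosen, and call $y$ *small* if $|L_y|\le4\ell$. At least half of $Y$ is small. Given $z$, the vertices $y_1,y_2$ are independent and identically distributed. By convexity, both are small with probability at least $1/4$.

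Let $\theta$ be the probability that both are small and that $\pi_{e_1}(L_{y_1})$ meets $\pi_{e_2}(L_{y_2})$. Label each $y$ by a random member of $L_y$. Independently, label each $z$ by $\pi_e(a)$, for a random edge $e=(y,z)$ and a random $a\in L_y$. An empty list gives an arbitrary label. In expectation this satisfies a fraction at least $\theta/(4\ell)^2$ of the edges, so $\theta\le1/8$.

The two projected lists are thus disjoint with probability at least $1/8$. In that event some $f$ equals $2$ on the first and $1$ on the second, and $(e_1,e_2,f)$ is not covered. So a fraction at least $\delta_0=2^{-q}/8$ of $U_0$ is uncovered.

**Second step.** Put $\kappa=\lceil2/\eta\rceil$, $U=U_0\times[\kappa]^R$ and $D=\kappa D_0$. For each $u\in U_0$, give distinct ranks in $[R]$ to the sets that contain $u$. Split each $S_{y,a}\times[\kappa]^R$ into $\kappa$ *pieces*: the element $(u,\xi)$ goes to piece number $\xi_i$, where $i$ is the rank of $S_{y,a}$ at $u$. The pieces form the final family.

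Each element still lies in at most $R$ sets, and the yes case is preserved. Pieces of the same set are disjoint. Pieces of different sets share at most $2|U_0|\kappa^{R-2}/D_0\le\eta|U|/D$ elements.

In the no case, choose at most $\ell D$ pieces. At most $2\ell D_0$ original sets have more than half of their pieces chosen, and a fraction at least $\delta_0$ of the $u\in U_0$ avoids all these sets. For each such $u$, a fraction at least $2^{-R}$ of the elements $(u,\xi)$ is uncovered. We take $\delta=2^{-R}\delta_0$. ∎

We next encode such a family by subspaces. Let $p$ be the least prime with $p\ge\max\{k,|\mathcal S|\}$, and identify $\mathcal S$ with a subset of $\mathbb F_p$. Put $G=\mathbb F_p^{2R}$ and, for $s\in\mathcal S$, $u\in U$, $w\in G$,
$$\varphi(s)=(1,s,\dots,s^{2R-1}),\qquad W_u=\operatorname{span}\{\varphi(s): u\in S_s\},\qquad X(w)=\{u\in U: w\in W_u\}.$$
Let $G_j$ be the set of vectors whose first coordinate is $j$, and let $Q=|G_j|=p^{2R-1}$.

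**Property 4.2.** *If $w\ne0$, then $X(w)$ is contained in one set of the family. If moreover $w\in G_0$, then $|X(w)|\le\eta|U|/D$.*

*Proof.* Assume $X(w)\neq\emptyset$. By Vandermonde's determinant, any at most $2R$ distinct vectors $\varphi(s)$ are linearly independent. So $w$ has exactly one expression as a combination, with nonzero coefficients, of at most $R$ of them. Consequently $X(w)\subseteq S_s$ for every $s$ that occurs in this expression.

At least one index occurs, since $w\neq 0$. If $w\in G_0$, the coefficients sum to zero, so at least two indices occur. ∎

The reduction groups the orders into *lots*. Nearly all the cost comes from visiting the suppliers of the lots, and $k$ stacks allow $k$ lots of one supplier to be collected in a single visit. The customers are arranged in $H$ nested levels of *districts*. By Property 3.2, a short delivery tour lets a typical district be adjacent to only $O(D)$ others. By Property 4.2, choosing these neighbours amounts to choosing sets of the family. On a no-instance, each typical level then loses a fraction $\delta$ of the possible shared visits.

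**Constants.** Fix integers $K\ge k\ge2$ and $M\ge2$. The construction has two variants.

- In the *Euclidean variant*, $\rho=1$.
- In the *metric variant*, $\rho$ is an NP-hard gap for Min$\Delta$TSP or Min$\Delta$ATSP. The input then also contains an instance $(J,\tau)$ of that gap problem.

Choose, in this order:
$$c=\lceil320K^2k\rho M\rceil,\qquad \ell=6Mc,\qquad R,\delta\text{ from Proposition 4.1},$$
$$H\in\mathbb N\text{ with }(1-\delta)^{H/2}\le\frac1{3M},\qquad \eta=\frac1{3McH}.$$

**Construction.** The input is an instance of Proposition 4.1 with these constants. We write $\Gamma_m=\{0,\dots,m-1\}^2$, and we order every such grid along a Hamiltonian path with unit steps.

1. *Lots.* Put $m=|U||G|$ and $N=Qm^2|U|$, so that $N\ge4m^2$. For $0\le j<k$, a lot of *type* $j$ is an element
$$\omega=(g_h,t_h,u_h)_{h\in[H]}\quad\text{of}\quad\Omega_j=(G_j\times\Gamma_m\times U)^H .$$
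The set $\Omega$ of all lots has size $kN^H$. The *supplier* of $\omega$ is the sequence $(g_h+W_{u_h},t_h,u_h)_{h\in[H]}$. Its *district of level $h$* is the prefix
$$C_h(\omega)=(g_1,t_1,u_1,\dots,g_{h-1},t_{h-1},u_{h-1},g_h,t_h).$$
There are $n_h=kN^h/|U|$ districts of level $h$, and they all contain the same number of lots.

2. *Pickup network.* The orders are the pairs $(\omega,v)\in\Omega\times V$, for the following set $V$.

   - Euclidean variant. Put $\mu=2M(|\Omega|+2)$, $V=\Gamma_\mu$ and $\tau=\mu^2$. Number the suppliers $1,2,\dots$. If $\omega$ has supplier number $i$, then $(\omega,v)$ is located at $v+(i\mu,0)$. The depot is at the origin.
   - Metric variant. Write $J=(V\cup\{0\},d)$. Take one copy of $J$ per supplier, and glue all copies at the depot $0$. The distance from $(\omega,v)$ to $(\omega',v')$ is thus $d(v,v')$ if the two lots have the same supplier, and $d(v,0)+d(0,v')$ otherwise.

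3. *Delivery network.* Fix $u_0\in U$ and a bijection $\nu:U\times G\to\{0,\dots,m-1\}$. The depot is at the origin of the plane, and all orders of $\omega$ are located at
$$x(\omega)=\sum_{h=1}^HN^{H-h}x_h,\qquad\text{where } x_h=t_h+\big(m\,\nu(u_{h-1},g_h),\,0\big).$$
The Euclidean variant uses Euclidean distances. The metric variant uses Manhattan distances, which are integers.

4. *Scaling.* Define the integers $\Lambda=HD|\Omega|/|U|$ and $\Theta=20M\Lambda|\Omega|\tau$. Scale the pickup network by $20kM\Lambda$ and the delivery network by $|\Omega|\tau$. This gives the instance $I$.

Call the input *positive* if the set cover instance is a yes-instance and, in the metric variant, $OPT(J)\le\tau$. Call it *negative* if the set cover instance is a no-instance and, in the metric variant, $OPT(J)\ge\rho\tau$.

**Claim 4.3.**

1. *The construction takes polynomial time.*
2. *If the input is positive, then $OPT_k(I)\le(1+2/M)\,\Theta$.*
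3. *If the input is negative, then $OPT_K(I)\ge(1-1/M)\,k\rho\,\Theta$.*

*Proof.* Throughout, lengths are measured before scaling. A solution whose tours have lengths $\lambda^A,\lambda^B$ has value
$$\Theta\left(\frac{k\,\lambda^A}{|\Omega|\tau}+\frac{\lambda^B}{20M\Lambda}\right).\tag{1}$$

The *digits* $x_1,\dots,x_h$ of a lot determine its district of level $h$, and conversely. Their coordinates lie in $\{0,\dots,m^2-1\}$. Hence, for any two lots and $1\le h\le H+1$,
$$\Big\|\sum_{i\ge h}N^{H-i}(x_i-x'_i)\Big\|\le4m^2N^{H-h}.\tag{2}$$
Likewise $\|x(\omega)\|\le4m^2N^{H-1}$. If $h$ is the first level at which the districts of $\omega$ and $\omega'$ differ, a coordinate in which $x_h$ and $x'_h$ differ gives
$$\|x(\omega)-x(\omega')\|\ge N^{H-h}-2m^2N^{H-h-1}\ge\frac12N^{H-h}\ge\frac14\sum_{i=h}^HN^{H-i}.\tag{3}$$

**Claim (1).** We have $p\le2\max\{k,|\mathcal S|\}$ and $|\Omega|=k(p^{6R-1}|U|^3)^H$, where $k,R,H$ are constants. So the number of orders and the encoding length of all numbers are polynomial.

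**Claim (2).** Fix a partition of $U$ into at most $D$ sets of the family, and let $\sigma(u)$ be the index of the set that contains $u$. For $\omega\in\Omega_0$ and $0\le j<k$, define
$$\omega^j=\big(g_h+j\,\varphi(\sigma(u_h)),\,t_h,\,u_h\big)_{h\in[H]}.$$
The map $\omega\mapsto\omega^j$ is a bijection from $\Omega_0$ to $\Omega_j$. Since $\varphi(\sigma(u))\in W_u$, the lots $\omega^0,\dots,\omega^{k-1}$ have the same supplier. Sort $\Omega_0$ lexicographically by the key
$$(g_1,\sigma(u_1),t_1,u_1,\ \dots,\ g_H,\sigma(u_H),t_H,u_H).$$

*The pickup tour.* For each $\omega\in\Omega_0$ in turn, $T^A$ goes through the copy of $V$ that belongs to its supplier. It follows the grid path in the Euclidean variant and an optimal tour of $J$ in the metric variant. At each point $v$ it collects the $k$ orders $(\omega^j,v)$, and it loads $(\omega^j,v)$ into stack $j$.

In the metric variant, $\lambda^A\le N^H\tau$. In the Euclidean variant, we add $N^H+1\le 2N^H$ connections, each of length at most $(|\Omega|+2)\mu=\tau/(2M)$. In both cases $\lambda^A\le(1+1/M)|\Omega|\tau/k$.

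*The delivery tour.* The tour $T^B$ empties the stacks one after the other, so the solution is feasible. Fix a stack $j$. The orders of a lot are consecutive in this stack and share their delivery point. We therefore sum $\|x(\omega^j)-x(\omega'^j)\|$ over consecutive lots $\omega,\omega'$ of $\Omega_0$, according to the first entry in which their keys differ.

- *The entry is $g_h$ or $\sigma(u_h)$.* This happens at most $N^{h-1}QD$ times. The lots $\omega^j,\omega'^j$ have the same first $h-1$ digits. By (2), their distance is at most $4m^2N^{H-h}$. The total is at most $4DN^H/|U|$.
- *The entry is $t_h$.* This happens at most $N^{h-1}QDm^2$ times. The first $h-1$ digits agree and digit $h$ makes a unit step. The distance is at most $N^{H-h}+4m^2N^{H-h-1}\le2N^{H-h}$. The total is at most $2DN^H/|U|$.
- *The entry is $u_h$.* This happens at most $N^h$ times, and the first $h$ digits agree. The total is at most $4m^2N^{H-1}\le4DN^H/|U|$.

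Joining both ends of the stack to the depot costs at most $8m^2N^{H-1}\le8DN^H/|U|$. Summing over levels and stacks, and using the triangle inequality, we get
$$\lambda^B\le k(10H+8)\frac{DN^H}{|U|}\le20\Lambda .$$
By (1), the solution has value at most $(1+2/M)\Theta$.

**Claim (3).** Consider any feasible solution with at most $K$ stacks. By (1), we may assume $\lambda^B\le20k\rho M\Lambda$. Call a lot $\omega$ *shared* if $T^A$ collects one of its orders immediately before or after an order of another lot $\omega'$ with the same supplier. Such a lot $\omega'$ is a *partner* of $\omega$. We first show that a fraction at most $1/M$ of the lots is shared.

*Districts have few neighbours.* Partition the orders according to their districts of level $h$, and let $r_h\ge2$ be the number of runs of $T^B$. A step of $T^B$ whose endpoints first differ at level $h$ ends a run at exactly the levels $h,\dots,H$. So (3) gives
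$$\lambda^B\ge\frac14\sum_hN^{H-h}(r_h-1)\ge\frac18\sum_hN^{H-h}r_h=\frac{|\Omega|}{8|U|}\sum_h\frac{r_h}{n_h}.$$
Thus $\sum_hr_h/n_h\le160k\rho M\cdot HD$.

Let $\deg C$ be the number of districts of the same level that are adjacent to $C$. From now on, $\omega$ is uniformly random in $\Omega$ and $C_h=C_h(\omega)$. The district $C_h$ is uniform among those of level $h$, so Property 3.2 yields
$$\mathbb E\sum_h\deg C_h\le\sum_h\frac{2K^2r_h}{n_h}\le cHD.\tag{4}$$

For a district $C$ ending in $(g_h,t_h)$, write $g(C)=g_h$. The type of $C$ is the first coordinate of $g(C)$. Let $X^{=}(C)$ be the union of the sets $X(g(C)-g(C'))$ over the neighbours $C'$ of the same type with $g(C')\ne g(C)$. Let $X^{\ne}(C)$ be the corresponding union over the neighbours of other types. By Property 4.2,
$$|X^=(C)|\le\deg C\cdot\frac{\eta|U|}D,\qquad X^{\neq}(C)\text{ is covered by at most }\deg C\text{ sets of the family}.\tag{5}$$

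Suppose $\omega'$ is a partner of $\omega$. Then $t_h=t'_h$, $u_h=u'_h$ and $g_h-g'_h\in W_{u_h}$ for all $h$. Whenever $g_h\ne g'_h$, the districts $C_h(\omega)$ and $C_h(\omega')$ are distinct and adjacent, and $u_h\in X(g_h-g'_h)$.

*Partners of the same type.* Here $g_h\ne g'_h$ for some $h$, so $u_h\in X^=(C_h)$ for some $h$. Given $C_h$, the element $u_h$ is uniform in $U$. By (4) and (5), $\omega$ has such a partner with probability at most
$$\frac\eta D\,\mathbb E\sum_h\deg C_h\le\eta cH=\frac1{3M}.$$

*Partners of another type.* Here $g_h\ne g'_h$ for every $h$, so $u_h\in X^{\ne}(C_h)$ for **every** $h$.

Call a district *light* if its degree is at most $\ell D$. If fewer than $H/2$ of $C_1,\dots,C_H$ are light, then $\sum_h\deg C_h>\ell DH/2$. By (4) and Markov's inequality, this has probability at most $2c/\ell=1/(3M)$.

For a light district, (5) and the no condition of Proposition 4.1 give $|X^{\ne}(C)|\le(1-\delta)|U|$. Define
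$$\psi_h=\begin{cases}\mathbf 1[u_h\in X^{\ne}(C_h)]/(1-\delta)&\text{if }C_h\text{ is light},\\ 1&\text{otherwise.}\end{cases}$$
Then $\mathbb E[\psi_h\mid C_h]\le1$, and $\psi_1,\dots,\psi_{h-1}$ are functions of $C_h$. By induction, $\mathbb E[\psi_1\cdots\psi_H]\le1$.

If $\omega$ has a partner of another type and at least $H/2$ of its districts are light, then $\psi_1\cdots\psi_H\ge(1-\delta)^{-H/2}$. By Markov's inequality, this has probability at most $(1-\delta)^{H/2}\le1/(3M)$.

Adding the three bounds, $\omega$ is shared with probability at most $1/M$.

*Each unshared lot costs at least $\rho\tau$.* In the Euclidean variant, each of the $\tau$ orders of an unshared lot is followed in $T^A$ by a vertex located at a different integer point. The step that leaves it has length at least $1$.

In the metric variant, insert a visit to the depot between any two consecutive orders with different suppliers. This does not change $\lambda^A$, and it cuts $T^A$ into closed walks from the depot, each within one supplier. The walks that meet an unshared lot contain no order of another lot. Together they visit a whole copy of $J$, so their total length is at least $OPT(J)\ge\rho\tau$.

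In both variants, distinct lots are charged disjoint parts of the tour. Hence $\lambda^A\ge(1-1/M)|\Omega|\rho\tau$, and (1) concludes the proof. ∎

Given a 3SAT formula, we apply to it the reduction of Proposition 4.1 and, in the metric variant, the gap reduction to TSP as well. The resulting input is positive if the formula is satisfiable, and negative otherwise. The ratio between the two bounds of Claim 4.3 is $k\rho\,(M-1)/(M+2)$, which exceeds $k\rho-\varepsilon$ for large $M$.

**Theorem 4.4** (Immediate from Claim 4.3, Proposition 3.1 and Theorem 2.2). *Fix an integer $k\ge2$ and $\varepsilon\in(0,1)$.*

1. *The Euclidean $k$STSP is approximable within $k+\varepsilon$, and NP-hard to approximate within $k-\varepsilon$.*
2. *If $\rho$ is an NP-hard gap for Min$\Delta$TSP (resp. Min$\Delta$ATSP), then $k\rho-\varepsilon$ is one for Min$\Delta k$STSP (resp. its asymmetric version). In particular, the ratios $\frac{123}{122}k-\varepsilon$ and $\frac{75}{74}k-\varepsilon$ are NP-hard for these two problems, respectively.*
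3. *For every constant $K\ge k$, these lower bounds also hold for algorithms that may use $K$ stacks and are compared with $OPT_k$.*

**Remark 4.5.** The solution of Claim 4.3(2) puts exactly $n/k$ orders in each stack, and a one-stack solution can be spread over the stacks at will. So the theorem also holds with the tight capacities $\lceil n/k\rceil$ of [1]. The proof of item 1 applies unchanged to the Manhattan plane.

Shared locations can be avoided too. Scale both networks by a large integer greater than $n$. Then move order $i$ by $(i,0)$ in the Euclidean variant, or add $1$ to all distances between distinct vertices in the metric variant. This changes every value by at most $2n(n+1)$, which is negligible after scaling.

## 5 Conclusion

Unless $\mathbf P=\mathbf{NP}$, the one-stack algorithm of [1] has the best possible ratio in the Euclidean plane, up to $\varepsilon$, for every fixed number of stacks. For two stacks the threshold is $2$. In symmetric metrics it lies between $123k/122$ and $3k/2$, and a tight NP-hard gap for metric TSP would settle it for all $k$ at once.

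Our construction uses both dimensions of each network, so it does not determine the threshold for fixed $k$ when the networks are lines. It also needs long jumps to be expensive, and therefore gives no bound for the maximization and $\{1,2\}$-valued problems of [12].
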